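# Exact Convergence Rates for Coupled Smoothing and Momentum in Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the error of the accelerated smoothing method decays as fast as its smoothing parameter $\mu_k$. Suppose the objective grows like the $r$-th power of the distance to its minimizers, and $\mu_k$ is tied to Nesterov's momentum sequence by $\mu_k\propto\beta_k^{-2}$. For $r\le 8/7$, which includes all polyhedral problems, the error is $\mathcal O(1/k^2)$ from every starting point, without restarts or tuning. For $8/7<r<2$, the worst-case error is of exact order $k^{-4/3}$. We also find the exact exponent for all slower power-law schedules. Under quadratic growth, the best power law gives $k^{-3/2}$. Even on sharp problems, no predetermined schedule improves the exponent $2$.

## 1. Introduction

Sums of two nonsmooth terms arise in robust regression, imaging and predictive control. A standard approach smooths one term and runs an accelerated proximal gradient method while the smoothing vanishes. Rahimi Baghbadorani, Grammatico and Mohajerin Esfahani [1] tie the smoothing parameter to the momentum. Their global guarantee is $\mathcal O(1/k)$, but their experiments show long phases of order $1/k^2$.

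**Motivating example.** The appendix of [1] reports the optimality gap at equally spaced checkpoints $j=0,\dots,9$ for an $\ell_1$–$\ell_1$ regression problem with $n=100$, $m=1000$. For $j=3,\dots,9$, the gap multiplied by $j^2$ stays between $6.80\cdot10^{-4}$ and $6.91\cdot10^{-4}$. The authors attribute such behavior to a phase in which $\mu_k\asymp k^{-2}$. However, the available estimate [1, Lemma 3.1] has the form

$$F(y_k)-F^*\le \frac{L^2\mu_k}{2}+\frac{C}{k^2\mu_k},\tag{1}$$

whose second term does not decay at all in that phase.

We therefore consider

$$F^*=\min_x F(x),\qquad F=f+h,\tag{2}$$

where $f$ is convex and Lipschitz, $h$ is proper, closed and convex, and the solution set $X^*$ is nonempty. We ask: *how fast can $\mu_k$ decrease before the error stops following it?*

For general convex problems, smoothing gives $\mathcal O(1/k)$, with a fixed [2] or a vanishing [4] parameter; see also [3]. Under growth conditions, faster rates are known through restarts [5, 6, 7], or through parameters that use a known strong convexity modulus [8]. The closest analyses to ours treat FISTA with a constant stepsize and no smoothing [9, 10, 11]. We know of no earlier global guarantee with an exponent above one for the untuned, non-restarted iteration on the classes in Table 1.

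**Table 1.** Global rates of smoothing methods.

| Method | Restarts | Sharp growth | Quadratic growth |
|---|---|---|---|
| Adaptive smoothing [1, 4] | no | $\mathcal O(1/k)$ | $\mathcal O(1/k)$ |
| Restarted smoothing [5, 6, 7] | yes, with known constants or parallel runs | linear | $\tilde{\mathcal O}(1/k^2)$ |
| This paper: Nesterov's momentum, best power law | no | $\Theta(1/k^2)$ | $\Theta(k^{-3/2})$ |

**Contributions.**

(i) **Global rates.** We give conditions under which $F(y_k)-F^*\le(L^2+o(1))\mu_k$. The leading constant involves neither the starting point nor the growth modulus (Theorem 3.1).

(ii) **Matching lower bounds.** The conditions give the exact threshold for an error of order $\mu_k$, and we find the exact rate beyond it (Theorem 3.2).

(iii) **Limits of faster schedules.** No predetermined schedule improves the global exponent $2$ (Theorem 3.3). Geometric schedules need not give even local linear convergence under the hypothesis of [1] (Proposition 3.5).

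**A discontinuous transition.** Take Nesterov's momentum, growth of order $4/3$, and $\mu_k=k^{-p}$. The worst-case exponent equals $p$ for $p\le12/7$. As soon as $p>12/7$, it falls below $10/7$.

**Roadmap.** Section 2 recalls smoothing and growth conditions. Section 3 states the results, Section 4 proves them, and Section 5 gives applications.

**Notation.** We work in a real Hilbert space and write $d(x)=\operatorname{dist}(x,X^*)$, $t_+=\max\{t,0\}$ and $\operatorname{prox}_h(x)=\arg\min_z\{h(z)+\frac12\|z-x\|^2\}$. The symbol $\asymp$ denotes equality up to positive constant factors. Constants $C,c>0$ may change from line to line.

## 2. State of the Art on Smoothing and Growth

### 2.1 Nesterov's smoothing

Let $f=\varphi\circ B$, where $\varphi$ is convex and $L$-Lipschitz and $B$ is linear, normalized so that $\|B\|\le1$. For $\mu\ge0$, set

$$f_\mu(x)=\max_u\Big\{\langle u,Bx\rangle-\varphi^*(u)-\frac\mu2\|u\|^2\Big\},\qquad F_\mu=f_\mu+h,\qquad D=\frac{L^2}2 .$$

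For $B=I$, this is the Moreau envelope. All our counterexamples use $B=I$.

**Lemma 2.1 (Smoothing properties).** *Let $\mu>0$.*

*(i) The function $f_\mu$ is convex, $\nabla f_\mu$ is $1/\mu$-Lipschitz, and $f_\mu\le f\le f_\mu+D\mu$.*

*(ii) For each $x$ there is $\delta\in[0,D]$ such that, for all $z$ and all $\nu\ge0$,*
$$f_\nu(z)\ge f_\mu(x)+\langle\nabla f_\mu(x),z-x\rangle+(\mu-\nu)\delta .$$

Part (i) is standard [2]. For (ii), insert the maximizer $u$ defining $f_\mu(x)$ into the formula for $f_\nu(z)$. Since $\nabla f_\mu(x)=B^*u$ and $\|u\|\le L$, we may take $\delta=\|u\|^2/2$.

### 2.2 Growth conditions

We say that $F$ has *growth of order $r\in[1,2]$* if, for some $\sigma>0$,

$$F(x)-F^*\ge\sigma\min\{d(x)^r,d(x)\}\quad\text{for all }x.\tag{3}$$

By convexity, only small values of $d(x)$ matter. The case $r=1$ is sharpness, and $r=2$ is quadratic growth. Minimizers need not be unique.

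Growth is *superquadratic* if $(F(x)-F^*)/d(x)^2\to\infty$ as $d(x)\to0$. This follows from the *$\infty$-local strong convexity* assumed in [1]: for every $\rho$, the function $f$ is $\rho$-strongly convex on some ball around the minimizer.

## 3. Algorithm and Convergence Analysis

### 3.1 Algorithm and main results

Starting from $y_0=y_1$, the iteration is

$$x_k=y_k+\theta_k(y_k-y_{k-1}),\qquad y_{k+1}=\operatorname{prox}_{\mu_{k+1}h}\big(x_k-\mu_{k+1}\nabla f_{\mu_{k+1}}(x_k)\big).\tag{4}$$

Throughout, $\theta_k\in(0,1)$ and

$$\theta_k=1-\alpha/k+\mathcal O(k^{-3/2}),\qquad\alpha\ge3.\tag{5}$$

A *schedule of order $p>0$* is a positive nonincreasing sequence with

$$\mu_k/\mu_{k+1}=1+p/k+\mathcal O(k^{-3/2}).\tag{6}$$

In particular, $\mu_k\asymp k^{-p}$.

Algorithm 1 of [1] is (4) with Nesterov's momentum
$$\theta_{k+1}=\frac{\beta_k-1}{\beta_{k+1}},\qquad \beta_{k+1}=\frac{1+\sqrt{1+4\beta_k^2}}2,\qquad \beta_0>0 .$$
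The value of $\theta_1$ is immaterial. We have $\beta_{k+1}-\beta_k=\frac12+\mathcal O(1/k)$ and $\beta_k=k/2+\mathcal O(\log k)$. Hence (5) holds with $\alpha=3$, and the *critical coupling*

$$\mu_k=\mu_0\beta_0^2/\beta_k^2\tag{7}$$

has order $2$. The rates are governed by

$$a=\frac{2\alpha-p}{3},\qquad r_c=\frac{2a}{a+p-1}.$$

**Theorem 3.1 (Global convergence).** *Let $F$ satisfy (3), and let the schedule have order $p\le2$, with $(p,r)\ne(2,2)$. The following hold for every starting point.*

*(i) If $p<a$, or if $p>a$ and $r\le r_c$, then*
$$\limsup_{k\to\infty}\frac{F(y_k)-F^*}{\mu_k}\le L^2.\tag{8}$$

*(ii) In all remaining cases, $F(y_k)-F^*=\mathcal O(k^{-a})$.*

*In addition, (8) holds for $p=2$ and $\alpha>4$ whenever the growth is superquadratic.*

The resulting bounds $\mathcal O(k^{-p})$ and $\mathcal O(k^{-a})$ in (i) and (ii) are dimension-free. Their constants depend only on $L,\sigma,r$, the parameters and constants in (5)–(6), and upper bounds on $d(y_1)$, $\mu_1$ and $1/\mu_1$.

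**Theorem 3.2 (Exactness of the threshold).** *Fix a momentum sequence satisfying (5), a schedule of order $p\le2$, and $r\in(r_c,2]$. There are a convex Lipschitz function $f$ on $\ell^2$, with a unique minimizer and growth of order $r$, and a starting point such that (4) with $h=0$ satisfies*
$$F(y_k)-F^*\asymp k^{-a}.$$
*The first $N$ iterates are reproduced, with the same constants, in dimension $\lfloor\sqrt N\rfloor+1$.*

**Theorem 3.3 (Barrier for arbitrary schedules).** *Let $f(x)=2|x|$ and $h(x)=-x$ on $\mathbb R$, so that $F$ is sharp and $F^*=0$. For every positive sequence $(\mu_k)$ and every starting point,*
$$F(y_{k-1})+F(y_k)+F(y_{k+1})\ge\mu_{k+1}.\tag{9}$$
*If $\sum k\mu_k<\infty$, then $\inf_kF(y_k)>0$ for some starting point. Consequently, every schedule has a starting point for which $\sum kF(y_k)=\infty$.*

Thus the rates in Theorem 3.1 are exact, and orders $p>2$ lose global convergence. For $\alpha=3$, we have $a=2-p/3$ and $r_c=(12-2p)/(2p+3)$. Substituting these values gives the following.

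**Corollary 3.4 (Nesterov's momentum).** *For every $\mu_0>0$, the critical coupling (7) has worst-case rate $\Theta(k^{-2})$ if $r\le8/7$, and $\Theta(k^{-4/3})$ if $8/7<r<2$. The best exponent among schedules of any order is*

$$p^*(r)=\begin{cases}2,&1\le r\le8/7,\\[2pt] \dfrac{3(4-r)}{2(r+1)},&8/7\le r\le3/2,\\[6pt] 3/2,&3/2\le r\le2.\end{cases}$$

*It is attained by $p=p^*(r)$.*

Geometric schedules cannot converge globally by Theorem 3.3. They can also fail locally.

**Proposition 3.5 (Geometric schedules).** *There is a convex Lipschitz function $f$ on $\mathbb R$, $\infty$-locally strongly convex at its minimizer $0$, with the following property. If $h=0$, $y_1\neq0$, and $\mu_k$ decays at least geometrically, then $F(y_k)-F^*$ does not decay geometrically.*

In particular, the local linear convergence stated in [1, Theorem 3.4] needs a stronger hypothesis.

### 3.2 Further discussion, limitations, and future directions

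**Origin of the threshold.** The following heuristic guides the proof. Momentum friction alone reduces the energy $E$ of the iterates like $k^{-a}$. Each step also dissipates about $\mu_k$ times a squared subgradient norm, which growth bounds below by about $\mu_kE^{2-2/r}$. At $E=k^{-a}$, this second effect is at least of order $E/k$ exactly when $r\le r_c$. It then becomes relatively stronger as $E$ falls, until $E$ reaches the level $\mu_k$.

**The transient phase in [1].** The general rule in [1, Section 3.2], with no positive floor, can be written as
$$\frac{\mu_k}{\mu_{k+1}}=\frac{\beta_{k+1}^2}{\beta_k^2}+\frac1{\mathsf b}\Big(\frac{\mathsf a}{\mathsf a-1}\frac{\beta_{k+1}^2}{\beta_k^2}-1\Big).$$
Its limit as $\mathsf b\to\infty$ is (7). For fixed $\mathsf a>1$, it satisfies (6) with $p=2$ on the range $k\le\mathsf b^{2/3}$, uniformly in $\mathsf b\ge1$. Theorem 3.1 therefore gives a uniform $\mathcal O(1/k^2)$ bound on that range when $r\le8/7$.

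**Relation to prior works.** The exponent $a$ extends the constant-step exponent $2\alpha/3$ of [9, 10], whose Lyapunov functions also contain a position–velocity term. Its tightness in continuous time for $\alpha\le3$ is studied in [12]. Following the moving projection onto $X^*$ is an idea used in [11]. For a fixed smooth function, Lemma 4.1 is a known refined descent inequality [13]. Constructing hard instances by successively activating coordinates goes back to [16]. The new ingredients are the bootstrap in Step 3 of the upper bound and the trajectory that matches its threshold.

**Limitations and future directions.** Restarted methods remain faster on sharp problems. The threshold is exact for dimension-free guarantees, and we do not determine it in a fixed finite dimension. For $r>8/7$, the optimality of $p^*(r)$ is proved only among schedules satisfying (6). We do not determine the exact rate at $(p,r)=(2,2)$.

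## 4. Technical Proofs

### 4.1 Upper bounds

For $k\ge1$, let $G_k=(x_k-y_{k+1})/\mu_{k+1}$. Optimality in (4) gives $G_k-\nabla f_{\mu_{k+1}}(x_k)\in\partial h(y_{k+1})$. Hence
$$s_{k+1}:=G_k+\nabla f_{\mu_{k+1}}(y_{k+1})-\nabla f_{\mu_{k+1}}(x_k)\in\partial F_{\mu_{k+1}}(y_{k+1}).$$
Let $\delta_k$ be the number in Lemma 2.1(ii) at $(x_k,\mu_{k+1})$, and put $\eta_k=D-\delta_k\in[0,D]$.

**Lemma 4.1 (One step).** *With $\mu=\mu_{k+1}$, for all $z$ and all $\nu\ge0$,*
$$F_\mu(y_{k+1})+\frac\mu2\|s_{k+1}\|^2+(\mu-\nu)\delta_k\le F_\nu(z)+\frac{\|x_k-z\|^2-\|y_{k+1}-z\|^2}{2\mu}.$$

*Proof.* Drop the indices and set $u=\nabla f_\mu(x)$, $u'=\nabla f_\mu(y)$. Add the inequalities
$$\begin{aligned}
f_\nu(z)&\ge f_\mu(x)+\langle u,z-x\rangle+(\mu-\nu)\delta,\\
f_\mu(x)&\ge f_\mu(y)+\langle u',x-y\rangle+\tfrac\mu2\|u'-u\|^2,\\
h(z)&\ge h(y)+\langle G-u,z-y\rangle .
\end{aligned}$$
The second holds for every convex function with $1/\mu$-Lipschitz gradient. Since $x-y=\mu G$ and $s=G+u'-u$, the sum is
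$$F_\nu(z)\ge F_\mu(y)+(\mu-\nu)\delta+\tfrac\mu2\|s\|^2-\big(\langle G,y-z\rangle+\tfrac\mu2\|G\|^2\big).$$
The last bracket equals $(\|x-z\|^2-\|y-z\|^2)/(2\mu)$. ∎

Write $d_k=d(y_k)$. For $k\ge2$, define
$$P_k=F_{\mu_k}(y_k)-F^*+D\mu_k,\qquad K_k=\frac{\|y_k-y_{k-1}\|^2}{2\mu_k},$$
$$E_k=P_k+K_k,\qquad J_k=\frac{d_k^2-d_{k-1}^2}{2\mu_k}.$$
By Lemma 2.1, $0\le F(y_k)-F^*\le P_k\le E_k$.

**Lemma 4.2 (Energy and distance).** *For $k\ge2$,*
$$E_{k+1}+\frac{\mu_{k+1}}2\|s_{k+1}\|^2\le P_k+\theta_k^2\frac{\mu_k}{\mu_{k+1}}K_k-(\mu_k-\mu_{k+1})\eta_k,\tag{10}$$
$$J_{k+1}+P_{k+1}\le\frac{\mu_k}{\mu_{k+1}}(\theta_kJ_k+2K_k)+\mu_{k+1}\eta_k.\tag{11}$$

*Proof.* For (10), take $z=y_k$ and $\nu=\mu_k$ in Lemma 4.1. For (11), take $\nu=0$ and let $z$ be the projection of $y_k$ onto $X^*$. Then use $\|y_{k+1}-z\|\ge d_{k+1}$ and
$$\begin{aligned}\|x_k-z\|^2&=(1+\theta_k)d_k^2-\theta_k\|y_{k-1}-z\|^2+\theta_k(1+\theta_k)\|y_k-y_{k-1}\|^2\\&\le d_k^2+2\mu_k(\theta_kJ_k+2K_k).\qquad∎\end{aligned}$$

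Fix $D'>D$. Call $\gamma\in[0,3a]$ *admissible* if, for all large $k$,
$$\frac{\mu_k}2\|s_k\|^2\ge\frac\gamma k(P_k-D'\mu_k).\tag{12}$$
The value $\gamma=0$ is always admissible.

**Lemma 4.3 (Lyapunov inequality).** *Let $\gamma$ be admissible and $b\in[0,a]$. Set*
$$W_k=E_k+\frac{bJ_k+(b+\gamma)P_k}{k},\qquad\Gamma=\gamma D'+(b-p)_+D .$$
*For large $k$, with $C$ independent of $b$ and $\gamma$,*
$$k(W_{k+1}-W_k)\le-(b+\gamma)P_k-(3a-2b)K_k+\Gamma\mu_k+Cb\frac{|J_k|}k+C\frac{K_k+\mu_k}{\sqrt k}.\tag{13}$$

*Proof.* By (5)–(6), $\theta_k^2\mu_k/\mu_{k+1}=1-3a/k+\mathcal O(k^{-3/2})$. Thus (10) and (12) give
$$E_{k+1}+\frac{\gamma P_{k+1}}{k+1}\le E_k-\frac{3a}kK_k+\frac{(\gamma D'-p\eta_k)\mu_k}k+C\frac{K_k+\mu_k}{k^{3/2}}.$$
From (11),
$$\frac{b(J_{k+1}+P_{k+1})}{k+1}\le\frac bk(J_k+2K_k+\mu_k\eta_k)+Cb\frac{|J_k|+K_k}{k^2}.$$
The left sides add up to $W_{k+1}$. Subtract $W_k$ and use $(b-p)\eta_k\le(b-p)_+D$. ∎

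**Proof of Theorem 3.1.** Apply Lemma 4.1 with $k=1$, $\nu=0$ and $z$ the projection of $y_1$ onto $X^*$. This bounds $P_2$ and $\|y_2-z\|$, and hence $E_2$, in terms of $d_1,\mu_2,D$. By (10), $E_k$ is eventually nonincreasing, hence bounded. Condition (3) then gives
$$d_k\le CP_k^{1/r}.\tag{14}$$
Since $d$ is $1$-Lipschitz, $|J_k|\le K_k+d_k\sqrt{2K_k/\mu_k}$. Therefore
$$\frac{|J_k|}k\le\frac{K_k}k+\varepsilon_k\sqrt{P_kK_k},\qquad \varepsilon_k:=\frac{d_k}{k}\sqrt{\frac2{\mu_kP_k}}\le Ck^{p/2-1}E_k^{1/r-1/2},\tag{15}$$
with $\varepsilon_k=0$ if $d_k=0$. In particular, $(\varepsilon_k)$ is bounded.

*Step 1: a first polynomial rate.* Take $\gamma=0$ and a small $b\in(0,p)$. By (15) and Young's inequality,
$$Cb|J_k|/k\le\tfrac b2P_k+C'bK_k.$$
For $b$ small enough and $k$ large, we thus have $E_k/2\le W_k\le2E_k$, and (13) gives
$$W_{k+1}\le\Big(1-\frac b{4k}\Big)W_k+Ck^{-1-p}.$$
Hence $E_k=\mathcal O(k^{-b/4})$. If $(p,r)\ne(2,2)$, then (15) yields $\varepsilon_k=\mathcal O(k^{-\kappa})$ for some $\kappa>0$. Under superquadratic growth, $\varepsilon_k\le Cd_k/\sqrt{P_k}\to0$.

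*Step 2: the rate given by an admissible $\gamma$.* Take $b=a-\gamma/3$. Then
$$b+\gamma=3a-2b=\lambda,\qquad\text{where }\lambda:=a+2\gamma/3 .$$
By (15), $|W_k-E_k|\le C(\varepsilon_k+1/k)E_k$. So (13) becomes
$$W_{k+1}\le\Big(1-\frac{\lambda-C(\varepsilon_k+k^{-1/2})}k\Big)W_k+(\Gamma+Ck^{-1/2})\frac{\mu_k}k .$$
This has two consequences.

(A) Suppose $\lambda>p$. Then $w_k=W_k/\mu_k$ satisfies
$$w_{k+1}\le\Big(1-\frac{\lambda-p+o(1)}k\Big)w_k+\frac{\Gamma+o(1)}k.$$
Such a recursion implies $\limsup w_k\le\Gamma/(\lambda-p)$ (Chung's lemma [15]). The same bound holds for $E_k/\mu_k$.

(B) Suppose $\varepsilon_k=\mathcal O(k^{-\kappa})$, and either $\lambda<p$, or $\lambda=p$ and $\Gamma=0$. Then $w_k=k^\lambda W_k$ satisfies $w_{k+1}\le(1+\xi_k)w_k+\xi_k$ for a summable sequence $\xi_k\ge0$. Hence $E_k=\mathcal O(k^{-\lambda})$.

First take $\gamma=0$, so that $\lambda=b=a$. If $p<a$, then (A) gives $\limsup E_k/\mu_k\le D$. This also proves the last assertion of the theorem, since $a>2$ when $p=2$ and $\alpha>4$. If $p\ge a$, then $\Gamma=0$ and (B) gives $E_k=\mathcal O(k^{-a})$. This proves (ii).

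*Step 3: the bootstrap.* It remains to treat $p>a$ and $r\le r_c$. Here $r<2$, because $p>a>1$.

Suppose $P_k>D'\mu_k$. The subgradient inequality for $s_k$, evaluated at the projection of $y_k$ onto $X^*$, gives
$$\|s_k\|d_k\ge F_{\mu_k}(y_k)-F^*\ge(1-D/D')P_k .$$
Together with (14), this yields $\|s_k\|^2\ge cP_k^{2-2/r}\ge cP_kE_k^{1-2/r}$. Consequently, any bound $E_k=\mathcal O(k^{-\lambda})$ implies
$$\frac{\mu_k}2\|s_k\|^2\ge\frac{c\,k^{1-p+\lambda(2/r-1)}}k(P_k-D'\mu_k).\tag{16}$$
This inequality is trivially true when $P_k\le D'\mu_k$.

At $\lambda=a$, the exponent $1-p+\lambda(2/r-1)$ is nonnegative precisely when $r\le r_c$. So all sufficiently small $\gamma>0$ are admissible. By (B), $E_k=\mathcal O(k^{-\lambda})$ for some $\lambda\in(a,p)$.

For this new $\lambda$, the exponent in (16) is positive. Hence $\gamma=3a$ is admissible. Since $3a\ge4\ge2p$, conclusion (A) gives
$$\limsup_{k\to\infty}\frac{E_k}{\mu_k}\le\frac{3aD'}{3a-p}\le2D'.$$
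Letting $D'\downarrow D$ proves (8). With $D'$ fixed, all constants and starting indices used for (i) and (ii) depend only on the quantities listed after the theorem. ∎

### 4.2 Lower bounds

We first remove the momentum coefficient by a change of time. Set
$$\pi_1=1,\quad\pi_{k+1}=\theta_k\pi_k,\quad\tau_k=\sum_{i\le k}\pi_i,\quad m_k=\frac{\mu_{k+1}}{\pi_{k+1}},\quad V_k=\frac{y_k-y_{k-1}}{\pi_k}.$$
Then $\pi_k\asymp k^{-\alpha}$ and $V_1=0$. The relation $y_{k+1}=x_k-\mu_{k+1}G_k$ gives, for $i\le k$,
$$V_{k+1}=V_k-m_kG_k,\qquad y_k=y_i+(\tau_k-\tau_i)V_i-\sum_{l=i}^{k-1}m_l(\tau_k-\tau_l)G_l.\tag{17}$$
When $h=0$ and $B=I$, iteration (4) reads $y_{k+1}=\operatorname{prox}_{\mu_{k+1}f}(x_k)$. This is equivalent to $G_k\in\partial f(y_{k+1})$.

**Proof of Theorem 3.2.** We prescribe a trajectory that passes from each coordinate to the next, and then construct a function that generates it.

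*Step 1: the trajectory.* Fix $q\in(2,3]$, to be chosen later. Let $k_j=\lceil j^q\rceil$ and $I_j=\{k_j,\dots,k_{j+1}-1\}$. Put $M_j=\sum_{l\in I_j}m_l$, and let $\mathbb E_j$ denote averaging over $l\in I_j$ with weights $m_l/M_j$. Define
$$T_j=\tau_{k_j},\qquad c_j=\mathbb E_j\tau_l,\qquad\ell_j=c_{j+1}-c_j,\qquad t_j=\frac{T_{j+1}-c_j}{\ell_j}.$$
We have $T_j<c_j<T_{j+1}$, so $t_j\in(0,1)$. With the convention $1/\ell_0=0$, define positive amplitudes by $A_1=1$ and
$$\frac{A_{j+1}^2}{A_j^2}=\frac{1-t_j}{t_j}\cdot\frac{(1+\ell_j/\ell_{j-1})M_{j+1}+M_j}{(1+\ell_j/\ell_{j+1})M_j+M_{j+1}}.\tag{18}$$
Let $(e_j)$ be the standard basis of $\ell^2$. Set $U_0=0$, $z_0=e_1$, and
$$U_j=\frac{A_{j+1}e_{j+1}-A_je_j}{\ell_j},\qquad g_j=\frac{U_{j-1}-U_j}{M_j},\qquad z_j=(1-t_j)A_je_j+t_jA_{j+1}e_{j+1}.$$
Note that $z_{j-1}=A_je_j-(c_j-T_j)U_{j-1}$ and $z_j=A_je_j+(T_{j+1}-c_j)U_j$.

Start at $y_1=e_1$ and prescribe $G_l=g_j$ for $l\in I_j$. By induction using (17), we get $y_{k_j}=z_{j-1}$, $V_{k_j}=U_{j-1}$, and
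$$y_k=A_je_j-\mathbb E_j(\tau_l-\tau_k)_+\,U_{j-1}+\mathbb E_j(\tau_k-\tau_l)_+\,U_j\qquad(k_j\le k\le k_{j+1}).$$
Thus $y_k$ is an affine combination of $z_{j-1}$, $A_je_j$ and $z_j$. The weights on $z_{j-1}$ and $z_j$ are
$$\frac{\mathbb E_j(\tau_l-\tau_k)_+}{c_j-T_j}\qquad\text{and}\qquad\frac{\mathbb E_j(\tau_k-\tau_l)_+}{T_{j+1}-c_j}.$$
Both are nonnegative. Their sum is convex in $\tau_k$ and equals $1$ at $T_j$ and $T_{j+1}$, so it is at most $1$. Hence
$$y_k\in S_j:=\operatorname{conv}\{z_{j-1},A_je_j,z_j\}\qquad(k_j\le k\le k_{j+1}).\tag{19}$$

*Step 2: the active linear function.* We claim that
$$\langle g_j,x\rangle=\sup_i\langle g_i,x\rangle>0\qquad(x\in S_j).\tag{20}$$
It suffices to check the three vertices. Each $g_i$ has exactly one positive coordinate, the $i$-th. This settles the vertex $A_je_j$, where the value is
$$\frac{A_j^2}{M_j}\Big(\frac1{\ell_{j-1}}+\frac1{\ell_j}\Big).\tag{21}$$
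At $z_j$, only $g_j$ and $g_{j+1}$ can give positive values, and
$$\begin{aligned}M_j\ell_j\langle g_j,z_j\rangle&=(1-t_j)A_j^2(1+\ell_j/\ell_{j-1})-t_jA_{j+1}^2,\\ M_{j+1}\ell_j\langle g_{j+1},z_j\rangle&=t_jA_{j+1}^2(1+\ell_j/\ell_{j+1})-(1-t_j)A_j^2.\end{aligned}$$
Equation (18) says exactly that these two inner products agree. Adding the two lines shows that their common value is
$$\frac{(1-t_j)A_j^2/\ell_{j-1}+t_jA_{j+1}^2/\ell_{j+1}}{M_j+M_{j+1}}>0.\tag{22}$$
The same statement at index $j-1$ covers $z_{j-1}$, and $z_0=A_1e_1$. This proves (20).

*Step 3: asymptotics.* Write $\doteq$ for equality up to $\mathcal O(j^{1-q})$, and let $n_j=k_{j+1}-k_j$. This error is summable, and it absorbs $j^{-2}$, $1/n_j$ and $n_jk_j^{-3/2}$. For $k=k_j+\vartheta n_j$ with $0\le\vartheta\le1$, conditions (5)–(6) give
$$\frac{n_{j+1}}{n_j}\doteq1+\frac{q-1}j,\qquad\frac{\pi_k}{\pi_{k_j}}\doteq1-\frac{\alpha q\vartheta}j,\qquad\frac{m_k}{m_{k_j}}\doteq1+\frac{(\alpha-p)q\vartheta}j.$$
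Put $\Delta_j=T_{j+1}-T_j$, $u=q-1-\alpha q$ and $v=u+3aq$. Summing over a block, with Riemann-sum error $\mathcal O(1/n_j)$, we obtain
$$\frac{\Delta_{j+1}}{\Delta_j}\doteq1+\frac uj,\qquad\frac{M_{j+1}}{M_j}\doteq1+\frac vj,\qquad\frac{\tau_k-T_j}{\Delta_j}\doteq\vartheta+\frac{\alpha q\,\vartheta(1-\vartheta)}{2j}.$$
Averaging the last expression against the normalized density $1+(\alpha-p)q(\vartheta-\frac12)/j$ gives
$$\frac{c_j-T_j}{\Delta_j}\doteq\frac12+\frac{(2\alpha-p)q}{12j}=\frac12+\frac{v-u}{12j}.$$
It follows that
$$\frac{\ell_{j+1}}{\ell_j}\doteq1+\frac uj,\qquad\frac{1-t_j}{t_j}=\frac{c_{j+1}-T_{j+1}}{T_{j+1}-c_j}\doteq1+\frac{2u+v}{3j}.$$
To the same accuracy, the second factor in (18) is
$$\frac{3+(u+2v)/j}{3+(v-u)/j}\doteq1+\frac{2u+v}{3j}.$$
Because the errors are summable, $\ell_j\asymp j^u$, $M_j\asymp j^v$ and $A_j\asymp j^{(2u+v)/3}$. With $w=(a+p)/2-1+1/q$, this gives
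$$A_j\asymp k_j^{-w},\qquad\frac{A_j^2}{M_j\ell_j}\asymp j^{(u-v)/3}\asymp k_j^{-a},\qquad\|g_j\|\asymp k_j^{w-a}.$$
By (21)–(22), uniformly for $x\in S_j$,
$$\langle g_j,x\rangle\asymp k_j^{-a},\qquad\|x\|\le Ck_j^{-w}.\tag{23}$$

*Step 4: the function.* As $q\downarrow2$, the exponent $w$ increases to $(a+p-1)/2=a/r_c$. Since $r>r_c$, we can choose $q$ with $rw\ge a$. Also $w<a$, because $p-1<a$. So the vectors $g_j$ are bounded.

Let $\chi(t)=t^r$ on $[0,1]$ and $\chi(t)=1+r(t-1)$ for $t\ge1$. Define
$$f(x)=\max\Big\{\sup_i\langle g_i,x\rangle,\ \sigma\chi(\|x\|)\Big\}.$$
This function is convex and Lipschitz. It has the unique minimizer $0$, with value $0$, and satisfies (3).

For small $\sigma>0$, (20) and (23) show that $f=\langle g_j,\cdot\rangle$ on $S_j$ for every $j$. Since $f\ge\langle g_j,\cdot\rangle$ everywhere, $g_j$ is a subgradient at each point of $S_j$. By (19), $G_l\in\partial f(y_{l+1})$ for all $l$. The prescribed trajectory is therefore the one generated by (4), and (23) gives $f(y_k)\asymp k^{-a}$.

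Finally, the iterates $y_1,\dots,y_N$ use only blocks with $j\le\sqrt N$. These iterates and the subgradients used lie in the span of the first $\lfloor\sqrt N\rfloor+1$ basis vectors. Restricting $f$ to that span proves the last assertion. ∎

**Proof of Theorem 3.3.** Here $F(x)\ge|x|$ and $y_{k+1}=\operatorname{prox}_{\mu_{k+1}f}(x_k)+\mu_{k+1}$. If $|x_k|\le2\mu_{k+1}$, then $y_{k+1}=\mu_{k+1}$. Otherwise, $2\mu_{k+1}<|x_k|\le2|y_k|+|y_{k-1}|$. Both cases give (9).

Since $|G_l|\le3$ and $\pi_l\asymp l^{-\alpha}$, equation (17) gives
$$|y_k-y_1|\le3\sum_lm_l\sum_{i>l}\pi_i\le C\sum_ll\mu_{l+1},$$
with $C$ independent of $y_1$. If the last sum is finite, a sufficiently large $y_1$ keeps all iterates away from $0$. If it is infinite, (9) gives $\sum kF(y_k)=\infty$. ∎

**Proof of Proposition 3.5.** Let $\omega(0)=0$, $\omega(t)=t\log(e/t)$ on $(0,1]$, and $\omega(t)=1$ for $t\ge1$. Set $f(x)=\int_0^{|x|}\omega(t)\,dt$. This function is convex and $1$-Lipschitz. It is $\infty$-locally strongly convex at $0$, because $f''(x)=\log(1/|x|)$ for $0<|x|<1$.

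We use a discrete form of Osgood's uniqueness argument. Suppose $f(y_k)$ decays geometrically. Since $f(x)\ge x^2/2$ on $[-1,1]$, so does $y_k$, and hence $V_k\to0$. Both $\Pi=\sum\pi_k$ and $\sum m_k$ are finite. Summing (17) from infinity gives
$$V_l=\sum_{i\ge l}m_if'(y_{i+1}),\qquad y_k=-\sum_{l>k}\pi_lV_l.$$
Therefore
$$|y_k|\le Z_k:=\Pi\sum_{i\ge k}m_i\,\omega(|y_{i+1}|),\qquad0\le Z_k-Z_{k+1}\le\Pi m_k\,\omega(Z_{k+1}).$$
Since $Z_1\ge|y_1|>0$, the second inequality forces every $Z_k$ to be positive. Also $Z_k\to0$. As $\omega$ is nondecreasing,
$$\int_0^{Z_1}\frac{dt}{\omega(t)}\le\sum_k\frac{Z_k-Z_{k+1}}{\omega(Z_{k+1})}\le\Pi\sum_km_k<\infty .$$
The integral diverges, which is a contradiction. ∎

## 5. Applications

We report no new experiments. The results apply to two problem classes tested in [1].

### 5.1 Regression and other polyhedral problems

A polyhedral convex function with a minimizer satisfies $F-F^*\ge\sigma d$ for some $\sigma>0$ [14]. This covers $\|Bx-b\|_1+\eta\|x\|_1$, Chebyshev regression and anisotropic TV–$\ell_1$ denoising, with or without polyhedral constraints. On all of these, (7) gives
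$$F(y_k)-F^*\le\frac{4L^2\mu_0\beta_0^2+o(1)}{k^2},\qquad d(y_k)=\mathcal O(1/k^2),$$
with no uniqueness or nondegeneracy assumption.

### 5.2 Regularized MaxCut

The upper bounds use the smoothing only through Lemma 2.1. That lemma also holds for $\mu\log\operatorname{tr}e^{X/\mu}-\mu\log n$, with $D=\log n$, by its dual entropy representation. The MaxCut dual with a quadratic regularizer is strongly convex. Nesterov's momentum with $\mu_k\propto k^{-3/2}$ therefore gives $\mathcal O(k^{-3/2})$. With $\theta_k=k/(k+4)$, the schedule $\mu_k\propto k^{-p}$ gives $\mathcal O(k^{-p})$ for any chosen $p<2$. Neither choice uses the strong convexity modulus.
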